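# Beyond Shrinkage: Feature Norms and Class Means Govern the Price of Self-Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalization trains a softmax to keep its log-partition function within $\delta$ of zero, so that raw scores can be read as log-probabilities. Andreas, Rabinovich, Klein and Jordan (2015) gave an upper bound on the likelihood that this costs, and asked whether the bound is tight and whether lower bounds exist. We answer both questions for softmax models. Our starting point is the rank-2 cyclic code of modular arithmetic, whose partition function is radial up to a small remainder. First, we show that this radial dependence is unavoidable. On Gaussian features in $\mathbb R^d$, a self-normalized softmax carries at most $\frac d2\log(1+\delta\sqrt{2/d})$ nats, and products of regular polygons approach this value. Second, for arbitrary features and $K$ labels, a variational problem over distributions with the same class means determines the likelihood gap to within $\log\log K+O(1)$ nats at fixed $\delta$. Third, we determine up to absolute constants how much likelihood survives in the worst case. The answer has three regimes, with exponents $1/2$, $2/3$ and $1$ in $\delta$, and the earlier bound has the right order only in the last.

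## 1 Introduction

A softmax over a large vocabulary is expensive mainly because of its denominator. A standard remedy is to penalize the squared log-partition function during training and to omit the denominator at test time (Devlin et al., 2014). The same penalty, called the z-loss, is used to stabilize large language models (Chowdhery et al., 2023). In practice it often costs little likelihood.

The theory of this cost, however, is one-sided. Andreas et al. (2015) bound it from above by shrinking the unconstrained parameters toward zero. Their open questions include whether this bound is tight and whether corresponding lower bounds exist. A lower bound must cover every retrained model, including models with very large weights or highly uneven biases, and the set of self-normalized models is not convex.

A recent study of modular addition suggests where to look. Tan, Gai and Zhang (2026) show that placing $K$ classifier weights on a regular polygon costs only a bounded amount of cross-entropy relative to a simplex, at fixed temperature. Their analysis writes the log-partition function of the polygon as a function of the feature norm plus a small periodic remainder. They do not consider self-normalization, but their formula bears on it in two ways. If the feature norm is fixed, the polygon is almost exactly self-normalized. If the norm fluctuates, the log-partition function fluctuates with it, and more so for a sharper classifier.

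In this paper, we show that the second effect applies to every softmax, and we develop it into a general description of the likelihood gap.

The paper has four main results. **(1) Near-optimality of the cyclic code.** For cyclic labels in the plane, the regular polygon has the best perplexity among self-normalized models up to a factor that depends only on $\delta$. **(2) An exact capacity formula.** For Gaussian features, we find the largest information compatible with self-normalization, for every dimension and tolerance. **(3) The gap of an arbitrary target.** We give a two-sided variational description of the gap. It yields lower bounds in terms of mutual information, of optimal order for Gaussian features. **(4) The worst case.** We improve the shrinkage bound and construct targets that match the improvement.

## 2 Related Work

Mnih and Teh (2012) observed that noise-contrastive training works with the normalizer fixed to one, and Devlin et al. (2014) introduced the explicit penalty. Andreas and Klein (2015) studied when self-normalization carries over to unseen inputs. Later work measured it in language models (Goldberger and Melamud, 2018) and used it for fast single-class prediction (Keren et al., 2017). Ma and Collins (2018) identified it as an assumption behind the consistency of binary noise-contrastive estimation.

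The closest work is Andreas et al. (2015). Besides the shrinkage bound, they prove a second upper bound for low-entropy models and exhibit parameters on the Boolean cube whose log-partition function has large variance. That example concerns a fixed conditional distribution, so it does not bound the likelihood lost after retraining. We know of no earlier quantitative lower bound on the gap.

In the positive direction, Arora et al. (2016) show that random isotropic word vectors give a concentrated partition function on unit-norm contexts. The polygon identity of Tan et al. (2026) is a deterministic planar counterpart.

Finally, our proofs adapt several classical ideas. The comparison of mutual and Fisher information is due to Efroimovich (1979), and the sum of maximized likelihoods in Appendix A.1 is that of Shtarkov (1987). Our variational problem is a relative of maximum-entropy duality (Berger et al., 1996; Lebanon and Lafferty, 2001; Altun and Smola, 2006), in which the feature distribution is also allowed to move. The improved shrinkage bound uses self-concordance in the manner of Bach (2010).

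## 3 Background and Preliminaries

### 3.1 The Cyclic Code and Its Partition Function

Let $\varphi_y=2\pi y/K$ and write $x=r(\cos\theta,\sin\theta)$. The cyclic code at scale $\beta$ has logits $\beta r\cos(\theta-\varphi_y)$. Summing a Fourier series over the polygon removes every frequency that is not a multiple of $K$. With $I_n$ the modified Bessel functions, this gives (Tan et al., 2026)

$$
\sum_{y=0}^{K-1}e^{\beta r\cos(\theta-\varphi_y)}
=K I_0(\beta r)\Big(1+2\sum_{\ell\ge1}\frac{I_{\ell K}(\beta r)}{I_0(\beta r)}\cos(\ell K\theta)\Big). \tag{3.1}
$$

Their estimate of the remainder is useful for $\beta r$ up to order $K$. We need it up to order $K^2$ and prove such an estimate in Appendix A.1.

### 3.2 Standard Inequalities

Logarithms are natural, $\operatorname{sd}$ denotes standard deviation, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. For $\mu'\ll\mu$ we write $\chi(\mu'\|\mu)=\|d\mu'/d\mu-1\|_{L^2(\mu)}$, and we set $\chi=\infty$ otherwise. Besides Pinsker's inequality and Hoeffding's lemma, we use three facts.

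- A smooth density $f$ on $\mathbb R^d$ with finite second moment and finite Fisher information $J(f)=\int|\nabla f|^2/f$ has differential entropy at least $\frac d2\log(2\pi e d/J(f))$ (Stam, 1959; Dembo et al., 1991).
- Mutual information is lower semicontinuous under weak convergence of the joint law.
- Two square-integrable, coordinatewise nondecreasing functions of independent real variables are nonnegatively correlated (Harris, 1960).

## 4 Problem Setup

Let $X\in\mathbb R^d$ have law $\mu$ with $\mathbb E|X|^2<\infty$. Let $Y$ be a label with $K\ge2$ values and conditional law $p(y|x)$, and let $\mathcal I=\mathcal I(X;Y)$ be the mutual information. A *head* is given by

$$
s_y(x)=\langle w_y,x\rangle+b_y,\qquad A(x)=\log\sum_y e^{s_y(x)},\qquad q(y|x)=e^{s_y(x)-A(x)}.
$$

Weights and biases are unrestricted. For $\delta>0$, the head is *$\delta$-self-normalized* if $\mathbb E A(X)^2\le\delta^2$. A common shift of the biases shifts $A$ and preserves $q$, so we may equally require $\operatorname{sd}(A(X))\le\delta$. Optimizing over such heads, define

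$$
\Delta(\delta)=\inf\ \mathbb E\,\mathrm{KL}\big(p(\cdot|X)\,\|\,q(\cdot|X)\big),\qquad
G(\delta)=H(Y)+\sup\ \mathbb E\log q(Y|X).
$$

Then $\Delta+G=\mathcal I$. The head that predicts the label frequencies shows that $G\ge0$. We call $G$ the *retained information*. When $p$ is itself a softmax, or is approached in KL by softmaxes, $\Delta$ is the population form of the *likelihood gap* of Andreas et al.

Suppose that $p$ is a softmax with $|s_y(X)|\le S$, and put $D=\mathbb E\,\mathrm{KL}(p(\cdot|X)\|\mathrm{Unif})$. In this notation, their Theorem 2 gives, for $\delta\le S$,

$$
\Delta(\delta)\le\Big(1-\frac\delta S\Big)D. \tag{4.1}
$$

They take $S$ to be the product of the feature norm and the parameter norm.

## 5 A Radial Theory of Self-Normalization

We proceed in three steps. We first ask what limits the cyclic code in the plane. We then compute the corresponding limit in higher dimensions. Finally, we remove the assumptions on the features.

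### 5.1 The Cyclic Code in the Plane

Let $X=e^{\sigma N}(\cos\theta,\sin\theta)$, where $\theta$ is uniform, $N$ is an independent standard Gaussian, and $0\le\sigma\le\frac12$. Let $Y$ index the angle $\varphi_y$ nearest to $\theta$. Without a normalization constraint, the cyclic code predicts $Y$ perfectly as $\beta\to\infty$.

**Theorem 5.1 (Near-optimality of the regular polygon).** *Let $L_\delta=\log(12+24/\delta)$, and read $\delta/0$ as $\infty$. Then*

$$
\min\Big\{\frac K{L_\delta},\ \frac12\sqrt{\frac\delta\sigma}\Big\}\ \le\ e^{G(\delta)}\ \le\ \min\Big\{K,\ 1+\pi\sqrt{\frac\delta\sigma}\Big\}.
$$

*The lower bound is achieved by a cyclic code. The upper bound holds for every label that is independent of $|X|$.*

*Proof idea.* The two factors in (3.1) give the two terms of the lower bound. For any head, the average Fisher information in the angle equals the average of $r\,\partial_rA$. Angular resolution therefore forces radial growth of $A$. See Appendix A.1.

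The best perplexity is $Ke^{-G(\delta)}$, and the polygon attains it within a factor $\max\{L_\delta,1+2\pi\}$. On the unit circle the gap is at most $\log L_\delta$ for every $K$. For any fixed $\sigma>0$ and $\delta$, the gap is $\log K-O(1)$. Thus hard distributions exist in two dimensions, even with deterministic labels.

### 5.2 From the Plane to Gaussian Features

In higher dimensions the same comparison gives an exact formula. Any nondegenerate Gaussian law reduces to the standard one by an affine change of variables.

**Theorem 5.2 (Self-normalization capacity).** *Let $X$ be standard Gaussian in $\mathbb R^d$. Over all $K$ and all $\delta$-self-normalized heads, with $Y$ drawn from the head,*

$$
\sup\ \mathcal I(X;Y)=\frac d2\log\Big(1+\delta\sqrt{\frac2d}\Big).
$$

*In particular, every head satisfies $\operatorname{sd}(A)\ge\sqrt{d/2}\,\big(e^{2\mathcal I/d}-1\big)$.*

*Proof idea.* The mean Fisher information of the head equals the covariance of $A$ with $|X|^2$. Equality is approached by products of many polygons at small scale, for which $A$ converges to a multiple of $|x|^2$. See Appendix A.2.

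### 5.3 Why Class Means Determine the Gap

Theorem 5.2 limits what a self-normalized head can represent exactly. To handle approximation, observe that the average score of the correct class depends on the data only through the class frequencies and class means. We say that $(X',Y')$, with feature law $\mu'$, *matches* $(X,Y)$ if $\chi(\mu'\|\mu)<\infty$ and, for all $y$,

$$
\mathbb P(Y'=y)=\mathbb P(Y=y),\qquad \mathbb E[X'\mathbf 1_{Y'=y}]=\mathbb E[X\mathbf 1_{Y=y}].
$$

Define

$$
\Psi(\delta)=\inf_{(X',Y')\text{ matches }(X,Y)}\big\{\mathcal I(X';Y')+\delta\,\chi(\mu'\|\mu)\big\}.
$$

**Theorem 5.3 (Two-sided description of the gap).** *For every $(X,Y)$ and every $\delta>0$,*

$$
0\ \le\ \Delta(\delta)-\big(\mathcal I-\Psi(\delta)\big)\ \le\ 2\delta+1+\log\Big(2+\frac{1+\log K}{\delta}\Big).
$$

*Proof idea.* A self-normalized head has almost the same likelihood on a nearby matching distribution as on the true one, which gives the left inequality. For the right inequality, we relax the constraint to the convex condition $\|\max(A,0)\|_2\le\delta$ and dualize. We then give one class a constant logit, which keeps $A$ from becoming negative. See Appendix B.1.

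The error does not depend on the dimension or on any weight norm. Up to this error, a target is hard exactly when a small change of the feature law can reproduce its class means with less informative labels. The planar example suggests one such change: move the features outward and add label noise.

**Corollary 5.4 (Dilation bound).** *Let $\mathbb EX=0$, and let $\mu_t$ be the law of $tX$. For every label and every $t>1$,*

$$
\Delta(\delta)\ge\Big(1-\frac1t\Big)\mathcal I-\delta\,\chi(\mu_t\|\mu).
$$

*In particular, suppose that $X=e^{\sigma N}X_0$, where $X_0$ is centered and independent of the standard Gaussian $N$. Then, in any dimension, $\Delta(\delta)\ge(1-e^{-\sigma})\mathcal I-\delta\sqrt{e-1}$.*

For Gaussian features this bound has the best possible order.

**Theorem 5.5 (Optimal lower bound for Gaussian features).** *Let $X$ be standard Gaussian in $\mathbb R^d$. Let $\mathcal I_0>0$, and suppose that $\Lambda=\log\frac{\mathcal I_0}{\delta\sqrt d}\ge2$. Every label with $\mathcal I\ge\mathcal I_0$ satisfies*

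$$
\Delta(\delta)\ge\frac{\mathcal I_0}{13}\min\Big\{1,\sqrt{\frac\Lambda d}\Big\}.
$$

*Conversely, there are absolute constants $c,C>0$ such that, if $\mathcal I_0\le cd$, some softmax target with $\mathcal I\ge\mathcal I_0$ has $\Delta(\delta)\le C\,\mathcal I_0\min\{1,\sqrt{\Lambda/d}\}$.*

*Proof idea.* The lower bound optimizes $t$ in Corollary 5.4. The matching target is a product of two-point cyclic codes with one extra class of constant logit. See Appendices B.2 and B.3.

## 6 Trade-off Analysis: Shrinkage versus the Worst Case

We now turn to the tightness of (4.1). Put $\rho=D/S$. The bound says that the advantage $D-\Delta(\delta)$ over uniform guessing is at least $\delta\rho$. We show that the true worst-case advantage has order

$$
M=\min\Big\{D,\ \max\big\{\delta^{1/2}\rho^{3/4},\ (\delta\rho)^{2/3},\ \delta\rho\big\}\Big\}.
$$

### 6.1 An Improved Shrinkage Bound

**Theorem 6.1 (Guaranteed advantage).** *Every softmax target with logits bounded by $S\ge1$ satisfies $D-\Delta(\delta)\ge M/4$.*

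*Proof idea.* We center the logits before shrinking them. An input that contributes much to the variance of $A$ then also contributes to the likelihood that survives. See Appendix C.1.

### 6.2 Matching Hard Targets

**Theorem 6.2 (Sharpness in all regimes).** *Let $S\ge1$, $0<D\le S/14$ and $\delta>0$. There is a softmax target with logits bounded by $S$ and with this value of $D$ for which $D-\Delta(\delta)\le13M$.*

*Proof idea.* We present a product of two-point cyclic codes with inputs at three scales. Rare large inputs force every self-normalized head to keep its useful weights small. See Appendix C.2.

For $\rho\le1$, the three terms of the maximum dominate on $\delta\le\sqrt\rho$, on $\sqrt\rho\le\delta\le1/\rho$, and on $\delta\ge1/\rho$, respectively. The advantage guaranteed by (4.1) therefore has the right worst-case order exactly when $\delta\rho$ is at least of order $\min\{1,D\}$.

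**Remark 6.3 (Logit bounds and norm bounds).** Sharpness also holds when $S$ is the product of norms used by Andreas et al. View the head as a log-linear model in joint features of $(x,y)$. Append the target logit as one more feature, and multiply the other features by a small constant. The model class is unchanged, and the product of norms approaches the largest absolute logit.

**Example 6.4 (Numerical values).** For $K=97$ cyclic labels and $\delta=0.1$, Theorem 5.1 gives perplexity at most $5.6$ on the unit circle. With $\sigma=0.1$, every self-normalized head has perplexity at least $23$. For Gaussian features with $d=512$, a head carrying $4$ nats has $\operatorname{sd}(A)\ge0.25$, whatever the vocabulary size.

## 7 Conclusion and Discussion

The partition function of the regular polygon is nearly constant in the angle and grows with the feature norm. We have shown that radial growth is required of any informative softmax on the feature laws of Sections 5.1 and 5.2. Comparing distributions with the same class means extends the argument to arbitrary targets. Together with the worst-case analysis, this answers the two questions stated in the introduction.

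**Broader implications.**

- **Feature normalization matters.** With the labels unchanged, fixing the feature norm can reduce the gap from $\log K-O(1)$ to $O(1)$.
- **Width has a quantifiable benefit.** For Gaussian features, carrying $\mathcal I$ nats at tolerance $\delta$ requires $d\ge2\mathcal I^2/\delta^2$.

**Limitations and outlook.** Our results concern population likelihood and softmax heads with biases on a given feature law. When the encoder is trained too, they apply to the features it produces but do not predict those features. The additive error in Theorem 5.3 makes its upper bound uninformative for very small gaps. We do not settle the tightness of the separate low-entropy bound of Andreas et al. (their Proposition 3), or the best dependence on $\delta$ of the factor $L_\delta$ in Theorem 5.1.

## Appendix A. Proofs for the Radial Geometry

### A.1 Proof of Theorem 5.1

Put $L=L_\delta$ and $\beta=\min\{K^2/L^2,\ \delta/(4\sigma)\}$. The lower bound asserts that $G\ge\frac12\log\beta$. If $\beta<1$, the code at scale zero suffices. Assume $\beta\ge1$ and use the cyclic code at scale $\beta$.

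**Step 1: the angular remainder.** We shift the contour in $I_n(\beta)=\frac1{2\pi}\int_0^{2\pi}e^{\beta\cos\theta+in\theta}d\theta$ from $\theta$ to $\theta+it$, as in the analysis of the trapezoidal rule (Trefethen and Weideman, 2014). This gives

$$
I_n(\beta)\le e^{-nt}I_0(\beta\cosh t)\le e^{-nt+\beta(\cosh t-1)}I_0(\beta).
$$

Take $t=\beta^{-1/2}\le1$. Then $\beta(\cosh t-1)\le1$ and $Kt\ge L$. At $r=1$, write the bracket in (3.1) as $1+U(\theta)$. We obtain

$$
|U|\le\frac{2e}{e^L-1}\le\min\Big\{\frac12,\frac\delta4\Big\},\qquad\text{so}\qquad|\log(1+U)|\le\frac\delta2 .
$$

**Step 2: the radial fluctuation.** The function $A$ is $\beta$-Lipschitz in $r$. For $\sigma\le\frac12$,

$$
\mathbb E(r-1)^2=e^{2\sigma^2}-2e^{\sigma^2/2}+1\le4\sigma^2 .
$$

Hence $\|A-\log(KI_0(\beta))\|_2\le2\beta\sigma+\delta/2\le\delta$, and $\operatorname{sd}(A)\le\delta$.

**Step 3: the likelihood of the polygon.** The angle $\theta-\varphi_Y$ is uniform on $[-\pi/K,\pi/K]$, so its mean cosine is at least $1-\pi^2/(6K^2)$. Jensen's inequality gives $\mathbb E_\theta A\le\log(KI_0(\beta r))$. From $1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$ we get $I_0(z)\le e^z\sqrt{\pi/(8z)}$. Since $\mathbb E\log r=0$ and $\mathbb Er\le e^{1/8}$,

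$$
\log K+\mathbb E\log q(Y|X)\ge\frac12\log\beta+\frac12\log\frac8\pi-\frac{e^{1/8}\pi^2}{6L^2}\ge\frac12\log\beta .
$$

The last step uses $L\ge\log12$.

**Step 4: angular information equals radial growth.** Now let $\sigma>0$, take any head with $\operatorname{sd}(A)\le\delta$, and write $q_y=q(y|x)$. Define

$$
F=\sum_y\frac{(\partial_\theta q_y)^2}{q_y}=\operatorname{Var}_{y\sim q}(\partial_\theta s_y).
$$

Every logit satisfies $\partial_\theta^2s_y=-r\partial_rs_y$. Therefore $\partial_\theta^2A=F-r\partial_rA$, and the left side has zero mean in $\theta$. Both $A$ and $r\partial_rA$ are $O(1+r)$, so Gaussian integration by parts in $N$ gives

$$
\mathbb EF=\mathbb E[r\partial_rA]=\sigma^{-1}\mathbb E[NA]\le\delta/\sigma .
$$

**Step 5: from Fisher information to likelihood.** A smooth periodic function exceeds its mean by at most half its total variation. By Cauchy–Schwarz, $\sum_y|\partial_\theta q_y|\le\sqrt F$. Thus, at each radius,

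$$
\sum_y\max_\theta q_y(r,\theta)\le1+\pi\,\mathbb E_\theta\sqrt F .
$$

Let $p_y=\mathbb P(Y=y)$. By Jensen's inequality and the independence of $Y$ and $r$,

$$
\mathbb E\log\frac{q(Y|X)}{p_Y}\le\log\mathbb E\sum_y\max_\theta q_y(r,\theta)\le\log\Big(1+\pi\sqrt{\delta/\sigma}\Big).
$$

Finally, $G\le H(Y)\le\log K$. ∎

### A.2 Proof of Theorem 5.2

**Step 1: the upper bound.** Let $f_y$ be the density of $X$ given $Y=y$. Its logarithmic gradient is $-x+w_y-\nabla A(x)$. Under $q(\cdot|x)$, the vector $w_y$ has mean $\nabla A(x)$ and covariance $\nabla^2A(x)$. Hence

$$
\mathbb EJ(f_Y)=d+\mathbb E\operatorname{tr}\nabla^2A(X).
$$

The first two derivatives of $A$ are bounded, so we may integrate by parts twice:

$$
\mathbb E\operatorname{tr}\nabla^2A(X)=\mathbb E\big[(|X|^2-d)A(X)\big]\le\sqrt{2d}\,\operatorname{sd}(A).
$$

Stam's inequality and Jensen's inequality now give

$$
\mathcal I(X;Y)\le\frac d2\log\frac{\mathbb EJ(f_Y)}d\le\frac d2\log\Big(1+\operatorname{sd}(A)\sqrt{2/d}\Big).
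$$

**Step 2: products of polygons.** Let $v$ be uniform on a product of centered regular polygons, each of radius $\sqrt2$ with at least three vertices. Include one factor $\{\pm1\}$ if $d$ is odd. Then $v$ is centered, has identity covariance, and satisfies $|v|^2=d$.

Fix $0<\tau<\delta\sqrt{2/d}$. Take as labels the $n$-tuples $y=(v_1,\dots,v_n)$, with $w_y=\sqrt{\tau/n}\sum_iv_i$ and equal biases chosen so that $A_n(0)=0$. Then

$$
A_n(x)=n\log\mathbb E_v\,e^{\sqrt{\tau/n}\langle v,x\rangle}\longrightarrow\tfrac\tau2|x|^2 .
$$

Jensen's inequality and Hoeffding's lemma give $0\le A_n(x)\le\tau d|x|^2/2$. By dominated convergence, $\operatorname{sd}(A_n)\to\tau\sqrt{d/2}<\delta$.

Given $X=x$, the moment generating function of $w_Y$ at $z$ is $e^{A_n(x+z)-A_n(x)}$, which converges to $e^{\tau\langle x,z\rangle+\tau|z|^2/2}$. Hence $(X,w_Y)$ converges in law to $(X,\tau X+\sqrt\tau Z)$, where $Z$ is an independent standard Gaussian vector. By data processing and lower semicontinuity,

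$$
\liminf_n\mathcal I(X;Y)\ge\tfrac d2\log(1+\tau).
$$

Let $\tau$ increase to $\delta\sqrt{2/d}$. ∎

## Appendix B. Proofs for the Likelihood Gap

### B.1 Proof of Theorem 5.3

**Step 1: the left inequality.** Take a head with $\operatorname{sd}(A)\le\delta$ and a matching pair. The logits are affine, so $\mathbb Es_Y(X)=\mathbb Es_{Y'}(X')$. Consequently,

$$
H(Y)+\mathbb E\log q(Y|X)=H(Y')+\mathbb E\log q(Y'|X')+\big(\mathbb E_{\mu'}A-\mathbb E_\mu A\big).
$$

The first two terms on the right sum to at most $\mathcal I(X';Y')$. The last is at most $\delta\chi(\mu'\|\mu)$ by Cauchy–Schwarz. Thus $G(\delta)\le\Psi(\delta)$.

**Step 2: a convex relaxation.** Write $A_+=\max(A,0)$ and define

$$
\phi(\delta)=\sup\{\mathbb Es_Y(X):\ \|A_+\|_2\le\delta\}.
$$

This is finite because $s_Y\le A$. We claim that

$$
H(Y)+\phi(\delta)\ge\Psi(\delta). \tag{B.1}
$$

Let $\mathcal V=L^2(\mu;\mathbb R^K)$, let $\mathcal M\subseteq\mathcal V$ be the subspace of affine logits, and put $\ell(s)=\mathbb Es_Y(X)$ on $\mathcal M$. Define

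$$
\mathcal C=\Big\{f\in\mathcal V:\ \Big\|\Big(\log\sum_ye^{f_y}\Big)_+\Big\|_2\le\delta\Big\}.
$$

The functional defining $\mathcal C$ is convex and Lipschitz. It vanishes at the constant logits $s^0_y=-\log K$, so $s^0\in\mathcal M\cap\operatorname{int}\mathcal C$.

The open convex set $\operatorname{int}\mathcal C\times(\phi(\delta),\infty)$ misses the graph of $\ell$, which is a linear subspace. By Hahn–Banach, some continuous functional $(f,t)\mapsto\alpha t-\tilde\ell(f)$ vanishes on the graph and is positive on this set. Evaluating at $f=s^0$ shows that $\alpha>0$, and we normalize $\alpha=1$. Thus $\tilde\ell$ extends $\ell$ and is at most $\phi(\delta)$ on $\operatorname{int}\mathcal C$, hence on $\mathcal C$.

Write $\tilde\ell(f)=\mathbb E\sum_y\gamma_y(X)f_y(X)$ with $\gamma\in\mathcal V$. Decreasing a coordinate of $f$ preserves membership in $\mathcal C$, so $\gamma_y\ge0$. Since $\tilde\ell=\ell$ on $\mathcal M$, the measure $\gamma_y(x)\mu(dx)$ is the law of a matching pair $(X',Y')$. Its feature density is $h=\sum_y\gamma_y\in L^2(\mu)$.

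Let $p'(y|x)=\gamma_y/h$, taken to be uniform where $h=0$. For $0<\zeta<1$, the function

$$
f_y=\log\big((1-\zeta)p'(y|x)+\zeta/K\big)+\delta h/\|h\|_2
$$

belongs to $\mathcal C$. Therefore

$$
\phi(\delta)\ge\tilde\ell(f)\ge-H(Y'|X')+\log(1-\zeta)+\delta\|h\|_2 .
$$

Let $\zeta\to0$ and use $\|h\|_2\ge\|h-1\|_2$. This proves (B.1).

**Step 3: restoring the two-sided constraint.** Take a head with $\|A_+\|_2\le\delta$, a class $y_0$, and $0<\varepsilon\le1$. Set $\hat s_{y_0}=0$ and $\hat s_y=s_y+\log\varepsilon$ for $y\ne y_0$. The new log-partition function satisfies

$$
0\le\hat A\le\log(1+\varepsilon e^A)\le\log(1+\varepsilon)+A_+ ,
$$

so $\|\hat A\|_2\le\delta+\varepsilon$. For every $y$, including $y_0$, we have $\hat s_y\ge s_y+\log\varepsilon-A_+$. Hence

$$
\log\hat q(y|x)\ge s_y(x)-2A_+(x)-\log(1+1/\varepsilon).
$$

Taking expectations and using (B.1),

$$
G(\delta+\varepsilon)\ge\Psi(\delta)-2\delta-\log(1+1/\varepsilon). \tag{B.2}
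$$

**Step 4: equal tolerances.** Let $\eta=1/(1+\log K)$. Mutual information is nonnegative and $\Psi\le\mathcal I\le\log K$, so

$$
\Psi((1-\eta)\delta)\ge(1-\eta)\Psi(\delta)\ge\Psi(\delta)-1 .
$$

Apply (B.2) at tolerance $(1-\eta)\delta$ with $\varepsilon=\min\{1,\eta\delta\}$. Since $G$ is nondecreasing, this gives the right inequality. ∎

### B.2 Proof of Corollary 5.4

We may assume $\chi(\mu_t\|\mu)<\infty$. Let $X'=tX$. Using an independent coin, let $Y'=Y$ with probability $1/t$, and otherwise let $Y'$ be an independent copy of $Y$. Since $\mathbb EX=0$, this pair matches $(X,Y)$. Revealing the coin shows that $\mathcal I(X';Y')\le\mathcal I/t$. Now apply the left inequality of Theorem 5.3.

In the special case, multiplication by $t=e^\sigma$ replaces $N$ with $N+1$. The $\chi^2$ divergence between these two Gaussian laws is $e-1$, and data processing gives $\chi(\mu_t\|\mu)^2\le e-1$. ∎

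### B.3 Proof of Theorem 5.5

**Step 1: the lower bound.** Put $v=\frac12\min\{1,\sqrt{\Lambda/d}\}$ and $t=\sqrt{1+v}$. A Gaussian integral gives

$$
1+\chi(\mu_t\|\mu)^2=(1-v^2)^{-d/2}\le e^{dv^2}.
$$

Using $e^z-1\le ze^z$ and $dv^2\le\Lambda/4$, we get $\chi(\mu_t\|\mu)\le v\sqrt d\,e^{\Lambda/8}$. Also $1-1/t\ge v/3$. Corollary 5.4 yields

$$
\Delta(\delta)\ge v\,\mathcal I_0\big(\tfrac13-e^{-7\Lambda/8}\big)\ge\tfrac2{13}\,v\,\mathcal I_0 .
$$

**Step 2: a family of targets.** Define

$$
k(z)=z\tanh z-\log\cosh z .
$$

This is the divergence from uniform of a sign with logits $\pm z$. The function $k$ is even, has derivative $z\operatorname{sech}^2z$, and increases from $0$ to $\log2$ on $[0,\infty)$.

For $0<\beta\le1$, let $T(x)=\sum_j\log\cosh(\beta x_j)$, $\xi=T(X)-\mathbb ET(X)$ and $\omega=\beta^2\sqrt d$. For $a\le0$, use the labels $\{\pm1\}^d\cup\{0\}$ with logits

$$
s_0=0,\qquad s_y(x)=\beta\langle x,y\rangle-d\log2-\mathbb ET(X)+a .
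$$

Then $A=\log(1+e^{\xi+a})$. Write $P(a)=\mathbb P(Y\ne0)$. We need three estimates, in which $c_1,c_2\in(0,1]$ are absolute constants.

*(i) $\mathcal I\ge c_1P(a)\,\omega\sqrt d$.* Given $Y\neq0$, the label is uniform by sign symmetry. The chain rule therefore gives

$$
\mathcal I\ge\mathbb E\Big[\frac{e^{\xi+a}}{1+e^{\xi+a}}\sum_jk(\beta X_j)\Big].
$$

Both factors are nondecreasing in each $|X_j|$. By Harris's inequality, the right side is at least $P(a)\,d\,\mathbb Ek(\beta X_1)$. Finally, $k(z)\ge z^2/5$ for $|z|\le1$.

*(ii) $P(a)\ge c_2e^a$.* The variables $\beta^{-2}\log\cosh(\beta X_1)$ are nonconstant, continuous in $\beta$, and bounded by $X_1^2/2$, which is their limit at $\beta=0$. Their kurtosis is therefore uniformly bounded, and so is that of $\xi$. Since $\xi$ is centered, Cauchy–Schwarz and Hölder give

$$
\mathbb P(\xi>0)\ge\frac{(\mathbb E|\xi|)^2}{4\,\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\,\mathbb E\xi^4}.
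$$

On this event, the conditional probability of $Y\ne0$ is at least $e^a/2$.

*(iii) $\mathbb Ee^{\lambda\xi}\le e^{3\lambda^2\omega^2}$ whenever $0\le\lambda\beta^2\le\frac12$.* The variable $W=\log\cosh(\beta X_1)$ lies in $[0,\beta^2X_1^2/2]$, so

$$
\mathbb Ee^{\lambda W}\le1+\lambda\mathbb EW+\tfrac{\lambda^2}2\mathbb E[W^2e^{\lambda W}]\le1+\lambda\mathbb EW+\tfrac38\lambda^2\beta^4(1-\lambda\beta^2)^{-5/2}.
$$

Take logarithms and sum over the coordinates.

**Step 3: choice of parameters.** Set $c=\min\{c_1c_2,\frac12\}$.

Suppose first that $\Lambda>d/16$. Use the logits $\beta\langle x,y\rangle$ on $\{\pm1\}^d$ alone. As $\beta$ ranges over $[0,\infty)$, their information takes every value in $[0,d\log2)$. Choose $\mathcal I=\mathcal I_0$. The bound $\Delta\le\mathcal I_0$ then suffices.

Now let $\Lambda\le d/16$. Put

$$
Q=\frac{\mathcal I_0}{c_1\sqrt d},\qquad\omega=\max\Big\{\sqrt\Lambda,\frac Q{c_2}\Big\},\qquad\lambda=\frac{\sqrt\Lambda}\omega\le1 .
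$$

Then $\omega\le\sqrt d$, so this defines some $\beta\le1$. By (ii), $Q/\omega\le P(0)$. By continuity there is $a\le0$ with $P(a)=Q/\omega$. By (i), this target has $\mathcal I\ge\mathcal I_0$.

Approximate it by the head in which $a$ is replaced by $a-b$, where

$$
b=\lambda^{-1}\Big(7\Lambda+\log\frac1{c_1c_2}\Big).
$$

Its log-partition function satisfies $0\le\hat A\le\lambda^{-1}e^{\lambda(\xi+a-b)}$. Since $2\lambda\beta^2=2\sqrt{\Lambda/d}\le\frac12$, estimate (iii) gives

$$
\|\hat A\|_2\le\lambda^{-1}e^{\lambda a}\,e^{6\Lambda-\lambda b}.
$$

We have $\lambda^{-1}e^{\lambda a}\le Q/(c_2\sqrt\Lambda)$. This follows from (ii) when $\omega=\sqrt\Lambda$, and from $a\le0$ when $\omega=Q/c_2$. Hence $\|\hat A\|_2\le c_1Qe^{-\Lambda}=\delta$.

Finally, $\hat A\le A$ gives $\log(p/\hat q)\le b\,\mathbf 1_{Y\ne0}$. Therefore

$$
\Delta(\delta)\le bP(a)=O(Q\sqrt\Lambda)=O\big(\mathcal I_0\sqrt{\Lambda/d}\big).\qquad∎
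$$

## Appendix C. Proofs for the Worst-Case Comparison

### C.1 Proof of Theorem 6.1

**Step 1: centered shrinkage.** We may assume $D>0$. Let $z_y=s_y-\frac1K\sum_js_j$, which is again affine in $x$. Suppressing $x$, define for $0\le t\le1$

$$
a(t)=\log\frac1K\sum_ye^{tz_y},\qquad g(t)=ta'(1)-a(t).
$$

The head with logits $tz_y-\log K$ has log-partition function $a(t)$. Its expected divergence from the target is $D-\mathbb Eg(t)$. The function $g$ is concave, with $g(0)=0$ and $\mathbb Eg(1)=D$. Hence

$$
\mathbb Eg(t)\ge tD. \tag{C.1}
$$

Put $u=tS$. The numbers $z_y$ have mean zero and lie in an interval of length $2S$. Together with Hoeffding's lemma, this gives

$$
0\le a(t)\le\min\{u^2/2,\ 2u\}. \tag{C.2}
$$

**Step 2: a pointwise comparison.** We claim that

$$
a(t)\le e^3u\,g(t)\qquad\text{for }0<t\le\tfrac12. \tag{C.3}
$$

Since $a(0)=a'(0)=0$,

$$
a(t)=\int_0^t(t-v)a''(v)\,dv,\qquad g(t)=\int_0^1\min\{t,v\}\,a''(v)\,dv .
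$$

The derivatives $a''$ and $a'''$ are the second and third central moments of $z_y$ under a tilted law, so $|a'''|\le2Sa''$. Thus $a''$ changes by a factor of at most $e$ over a distance $t_0=1/(2S)\le\frac12$.

If $t\le t_0$, then

$$
a(t)\le\tfrac e2t^2a''(0),\qquad g(t)\ge t\int_{t_0}^{2t_0}a''\ge e^{-2}\,t\,t_0\,a''(0).
$$

If $t_0<t\le\frac12$, then

$$
g(t)\ge t_0\int_{t_0}^{t+t_0}a''\ge\frac{t_0}e\int_0^ta''\ge\frac{t_0}{et}\,a(t).
$$

Both cases imply (C.3).

**Step 3: choice of scale.** If $\|a(\frac12)\|_2\le\delta$, then (C.1) gives $D-\Delta(\delta)\ge D/2$.

Otherwise, continuity gives $t\in(0,\frac12)$ with $\|a(t)\|_2=\delta$. Let $\Gamma=\mathbb Eg(t)$, so that $D-\Delta(\delta)\ge\Gamma$. By (C.2) and (C.3),

$$
\delta\le2u,\qquad\delta^2\le\tfrac12e^3u^3\Gamma,\qquad\delta^2\le2e^3u^2\Gamma .
$$

By (C.1), $u\le\Gamma/\rho$. Substituting gives

$$
\delta\rho\le2\Gamma,\qquad\delta^2\rho^3\le\tfrac12e^3\Gamma^4,\qquad\delta^2\rho^2\le2e^3\Gamma^3 .
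$$

Each term in the maximum defining $M$ is therefore at most $4\Gamma$. ∎

### C.2 Proof of Theorem 6.2

**Step 1: the target.** Let $m=\lceil7D\rceil$. The hypotheses give $m\le S$. Use labels $y\in\{\pm1\}^m$, so that $K=2^m$, with logits $\langle x,y\rangle$. Fix $0<\varepsilon\le\min\{\frac14,D\}$, to be chosen below. Draw $X$ from three components:

- with probability $\frac12-\varepsilon$, set $X=0$;
- with probability $\frac12$, draw $X$ uniformly from $\{\pm\beta\}^m$;
- with probability $\varepsilon$, draw $X$ uniformly from $\{\pm Se_1,\dots,\pm Se_m\}$.

With $k$ as in Appendix B.3, the expected divergence from uniform is $\frac m2k(\beta)+\varepsilon k(S)$. Since $k(1)>0.32$ and $k(S)<\log2$, some $\beta\in(0,1]$ makes this equal to $D$. All logits are bounded by $S$.

The label is uniform within each component, so $\mathcal I=D$ and $G=D-\Delta$. The class means are

$$
\mathbb E[X\mid Y=y]=\kappa\,\frac Sm\,y,\qquad\kappa=\frac{m\beta\tanh\beta}{2S}+\varepsilon\tanh S .
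$$

Comparing derivatives shows that $z\tanh z\le3k(z)$ on $[0,1]$. Hence $\kappa\le3\rho+\varepsilon<1$.

**Step 2: what self-normalization forces.** Take any head with $\operatorname{sd}(A)\le\delta$, and shift its biases so that $A(0)=0$. Then $\nu_y=e^{b_y}$ is a probability vector. Let $V$ be uniform on $\{\pm Se_j\}$ and put $B=\mathbb EA(V)$. Since $\mathbb EV=0$,

$$
B=\mathbb E\,\mathrm{KL}\big(\nu\,\|\,q(\cdot|V)\big)\ge0 .
$$

The first and third components each have mass at least $\varepsilon$, and the means of $A$ on them differ by $B$. Thus $\operatorname{Var}(A)\ge\varepsilon B^2/2$. By convexity, the mean of $A$ on the second component is nonnegative. Therefore

$$
B\le\delta\sqrt{2/\varepsilon},\qquad\mathbb EA(X)\ge\varepsilon B. \tag{C.4}
$$

**Step 3: the likelihood of the head.** The mean of class $y$ is a convex combination of $0$ and the points $Sy_je_j$. With $y$ and $j$ uniform and independent,

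$$
\mathbb Es_Y(X)=(1-\kappa)\,\mathbb E\log\nu_y+\kappa\,\mathbb E\,s_y(Sy_je_j).
$$

Here $V=Sy_je_j$ has the law above. Given $V$, the label $y$ is uniform on the half-cube $H_V=\{y:\langle V,y\rangle>0\}$. Substitute $s_y=\log q(y|\cdot)+A$, apply Jensen's inequality to both averages over $y$, and use (C.4):

$$
\log K+\mathbb E\log q(Y|X)\le\kappa\,\mathbb E\log\big(2q(H_V|V)\big)+(\kappa-\varepsilon)B .
$$

The expectation on the right is at most $\log2$. Since $\mathbb E\nu(H_V)=\frac12$, the inequality $\log z\le z-1$ and Pinsker's inequality also bound it by

$$
2\,\mathbb E\big[q(H_V|V)-\nu(H_V)\big]\le\sqrt{2B}.
$$

With $B_0=\delta\sqrt{2/\varepsilon}$, we conclude that

$$
G(\delta)\le(\varepsilon+3\rho)\min\{1,\sqrt{2B_0}\}+3\rho B_0. \tag{C.5}
$$

**Step 4: choice of $\varepsilon$.** If $\delta\le\sqrt\rho$, take $\varepsilon=\rho$. Then (C.5) gives $G\le11\,\delta^{1/2}\rho^{3/4}$.

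If $\delta>\sqrt\rho$, take $\varepsilon=\min\{(\delta\rho)^{2/3},\frac14,D\}$. When $\varepsilon=D$, we have $M=D\ge G$. In the other two cases $\rho\le\varepsilon$, and (C.5) gives

$$
G\le4\varepsilon+\frac{3\sqrt2\,\delta\rho}{\sqrt\varepsilon}\le13\max\{(\delta\rho)^{2/3},\ \delta\rho\}.
$$

Since $G\le D$ always holds, $G\le13M$ in every case. ∎
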